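\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Fb}{\bar F}
\newcommand{\DP}{\Delta_{\mathrm{P}}}
\newcommand{\DN}{\Delta_{\mathrm{NP}}}

\begin{document}

\title{Age of Information: Converses for Gamma Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates are generated as a Poisson process of rate $\lambda$ and sent through one server whose service times are gamma distributed with shape $k$ and scale $\theta$. Najm and Nasser computed the average age of two Last Come First Served (LCFS) schemes in this system. We bound the minimum average age $\Delta^*$ over all causal policies, which do not see service times in advance but may idle, store packets, share the server and resume interrupted service. For $k\le1$ we prove that $\Gamma(1+k)(1+\lambda\theta)^k/\lambda\le\Delta^*\le(1+\lambda\theta)^k/\lambda$, where the right side is the age of LCFS with preemption. The lower bound is asymptotically attained as $\lambda\to\infty$, so the worst-case loss of that scheme is exactly the factor $1/\Gamma(1+k)<1.13$. Over all service times with finite mean and nonincreasing hazard rate, its worst-case loss is exactly $e/(e-1)$. For $k\ge1$, LCFS without preemption is within $(k+1)\theta/2$ of $\Delta^*$ at every rate. In the limit $\lambda\to\infty$ its gap, measured in mean service times, decays in $k$ as $(\sqrt e/2)^{k+o(k)}$.
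\end{abstract}

\section{Introduction}
A monitor that follows a remote system through status updates is only as current as the newest update it holds. If that update was generated at time $G(t)$, the \emph{age} at time $t$ is $\Delta(t)=t-G(t)$ \cite{realtime}. When updates pass through a server, the time average of the age depends on how the source manages its packets. One can compute this average for a given scheme, and one can ask how much lower any other scheme could make it.

Najm and Nasser \cite{gamma} address the first question for Poisson updates of rate $\lambda$ and gamma service times with shape $k$ and scale $\theta$. Under LCFS with preemption, each new update displaces the one in service, and they obtain the average age
\begin{equation}\label{source}
\DP=\frac{(1+\lambda\theta)^k}{\lambda}.
\end{equation}
For integer $k$ they also find the average age $\DN$ of LCFS without preemption, in which the newest update waits in a buffer of size one. Najm, Yates and Soljanin \cite{harq} extend \eqref{source} to general service times, and Inoue et al.\ \cite{inoue} derive the age distribution of both schemes in that generality.

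Less is known about the second question. Bedewy, Sun and Shroff \cite{bedewy} prove that preemption is optimal for exponential service. For new-better-than-used service, which includes $k\ge1$, they place the scheme without preemption within one mean service time of the optimum. Their results allow arbitrary arrivals and several servers, but do not cover $k<1$. Kesidis, Konstantopoulos and Zazanis \cite{kesidis} interpolate between the two schemes and pose the optimal policy for non-exponential service as an open problem. For a server without a buffer, Akar et al.\ \cite{akar} analyze preemption rules based on elapsed service, and Li, \.Ince and Uysal \cite{li} derive optimality equations that they solve numerically.

In this paper we turn the formulas of \cite{gamma} into two-sided bounds on the minimum average age $\Delta^*$ over all causal policies, with unlimited storage and resumable service. Arrivals are Poisson throughout.
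\begin{itemize}
\item For $k\le1$, no policy beats \eqref{source} by more than the factor $\Gamma(1+k)$. An explicit scheme attains this factor as $\lambda\to\infty$, and for $k<1$ the value \eqref{source} can be strictly improved at every rate (Theorem~\ref{thm1}). For all service times with finite mean and nonincreasing hazard rate, the best possible factor is $1-1/e$ (Proposition~\ref{dfr}).
\item For $k\ge1$, we reduce the gap $k\theta$ of \cite{bedewy} to $\min\{(k+1)\theta/2,\ 1/\lambda+k\theta\varepsilon_k\}$, where $\varepsilon_k=(\sqrt e/2)^{k+o(k)}$ as $k\to\infty$. The base $\sqrt e/2$ cannot be lowered (Theorem~\ref{thm2}). Najm and Nasser recommend, among their two schemes, a high update rate without preemption. For large $k$ this choice is therefore exponentially close to optimal among all policies.
\end{itemize}

Section~\ref{prelim} sets up the model. Section~\ref{preempt} compares $\Delta^*$ with LCFS with preemption, and Section~\ref{nopreempt} does the same for LCFS without preemption. Section~\ref{numerical} evaluates the bounds.

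\section{Preliminaries}\label{prelim}

\subsection{General definitions}
Packets are generated at the points $t_1<t_2<\cdots$ of a rate $\lambda$ Poisson process, and $X$ denotes a generic interarrival time. Packet $i$ needs an amount of service $S_i$. The $S_i$ are i.i.d.\ copies of $S$, independent of the arrivals, and are not shown to the source. The server has unit speed. We write $u_i(t)$ for the service given to packet $i$ by time $t$. The packet is delivered at the time $t_i'\le\infty$ at which $u_i$ reaches $S_i$. The system starts empty, and $G(t)=\max\{t_i:t_i'\le t\}$, with $G(t)=0$ before the first delivery.

A \emph{policy} chooses, at time $0$ and after each arrival or delivery, a plan for dividing the server among the packets present until the next such event. The plan is a measurable function of the past events and of an independent random seed. Thus a policy may idle, drop or store packets, share the server, and interrupt and resume service. A packet keeps its requirement $S_i$ throughout; it cannot be restarted with a new independent draw. The average age of a policy is
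\[
\Delta=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\,\dd t,
\]
and $\Delta^*$ is its infimum over all policies.

The \emph{ghost run} for packet $i$ is the evolution of the system when $S_i$ is replaced by $\infty$ and all other inputs are unchanged. We mark its quantities with a hat. The ghost run is independent of $S_i$, and it coincides with the true run until $\hat u_i$ reaches $S_i$. As $S_i$ will have a density, it follows that almost surely no two deliveries are simultaneous.

\subsection{Computing the average age}
Let $R(s)=\inf\{t_i':t_i>s\}-s$ be the time from $s$ until a packet generated after $s$ is delivered.

\begin{lemma}\label{forward}
For every policy, $\int_0^T\Delta(t)\,\dd t=\int_0^T\min\{R(s),T-s\}\,\dd s$.
\end{lemma}
\begin{proof}
For $0\le s\le t$, we have $s\ge G(t)$ exactly when $s+R(s)>t$. Both sides are the area of the set of such pairs $(s,t)$ with $t\le T$.
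\end{proof}

Under LCFS with preemption, the packets generated after $s$ succeed independently with probability $p=\P(S<X)=\E(e^{-\lambda S})$. The mean number of arrivals in $(s,s+R(s)]$ is then $1/p$, and it also equals $\lambda\E(R(s))$. This recovers the known formula \cite{gamma,harq}
\begin{equation}\label{DP}
\DP=\E(R(s))=\frac1{\lambda p}.
\end{equation}

\subsection{Defining the service time}
We always assume that $S$ has a finite mean and a density $f$ that is positive on $(0,\infty)$. Let $F$ be its distribution function, $\Fb=1-F$, $h=f/\Fb$ the hazard rate, and $H=-\ln\Fb$. For $0\le\tau\le\infty$ put
\[
m(\tau)=\E(\min\{S,\tau\})=\int_0^\tau\Fb(t)\,\dd t .
\]
The gamma distribution has $f(t)=t^{k-1}e^{-t/\theta}/(\theta^k\Gamma(k))$, where $k>0$ need not be an integer. In this case
\[
\frac1{h(t)}=\int_0^\infty\Big(1+\frac xt\Big)^{k-1}e^{-x/\theta}\,\dd x .
\]
Hence $h$ is nondecreasing if $k\ge1$. If $k\le1$, then $h$ is nonincreasing and $h\ge1/\theta$. If $k<1$, then also $h(0+)=\infty$.

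\section{Minimum age versus LCFS with preemption}\label{preempt}

\subsection{A converse for general service times}
We first bound $\Delta^*$ by an expression of the same form as \eqref{DP}. The method is to charge a price $\beta$ per unit of service, as in Whittle's relaxation \cite{whittle}. If a delivery earns one unit, the best expected profit from one packet is
\[
\psi(\beta)=\sup_{\tau\ge0}\,\big(F(\tau)-\beta m(\tau)\big).
\]
Up to scaling, this is the single-job profit of Gittins index theory; see \cite{scully}.

\begin{proposition}\label{conv1}
We have
\[
\Delta^*\ge\frac1{\lambda p_*},\qquad\text{where}\quad p_*=\inf_{\beta>0}\frac{\beta+\lambda\psi(\beta)}{\beta+\lambda}.
\]
\end{proposition}
\begin{proof}
Fix a policy, $s\ge0$ and $\beta,c>0$. Let $\rho=\min\{R(s),c\}$ and $A_i=\{s<t_i\le s+\rho\}$. The time $s+\rho$ is a bounded stopping time for the arrival filtration enlarged by the seed and all the service times. Therefore $\sum_i\P(A_i)=\lambda\E(\rho)$.

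The ghost run for packet $i$ agrees with the true run up to time $t_i$, so it determines $A_i$. Let $\tau_i=\hat u_i(s+\hat\rho)$ and suppose that $A_i$ occurs. If $S_i\le\tau_i$, packet $i$ is delivered at time $s+\rho$. Otherwise the two runs agree up to $s+\hat\rho=s+\rho$, and packet $i$ is undelivered at that time. In both cases $u_i(s+\rho)=\min\{S_i,\tau_i\}$. Conditioning on the ghost run gives
\[
\E\Big(\mathbf 1_{A_i}\big(\mathbf 1_{\{t_i'\le s+\rho\}}-\beta u_i(s+\rho)\big)\Big)
=\E\Big(\mathbf 1_{A_i}\big(F(\tau_i)-\beta m(\tau_i)\big)\Big)\le\psi(\beta)\P(A_i).
\]
Now sum over $i$. The expected number of deliveries on the left is at least $\P(R(s)\le c)\ge1-\E(\rho)/c$. None of these packets is served before the first arrival after $s$, so their expected total service is at most $\E(\rho)-\E(\min\{X,c\})$. Rearranging,
\[
\E(\min\{R(s),c\})\ge\frac{1+\beta\,\E(\min\{X,c\})}{\beta+\lambda\psi(\beta)+1/c}\qquad\text{for every }s .
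\]
By Lemma~\ref{forward}, the right side bounds the average age from below. Let $c\to\infty$ and optimize over $\beta$.
\end{proof}

\subsection{Nonincreasing hazard rate}
The function $z(t)=F(t)+\lambda m(t)$ increases continuously and strictly from $0$ to $1+\lambda\E(S)$. Let $\tau_*$ be the solution of $z(\tau_*)=1$, that is,
\begin{equation}\label{taustar}
\lambda m(\tau_*)=\Fb(\tau_*).
\end{equation}

\begin{lemma}\label{pstar}
If $h$ is nonincreasing, then $p_*=F(\tau_*)$ and $1-p_*\le\lambda\tau_*\le1$.
\end{lemma}
\begin{proof}
We have $\psi(\beta)\ge F(\tau_*)-\beta m(\tau_*)$. Equality holds for $\beta=h(\tau_*)$, because $F-\beta m$ has derivative $(h-\beta)\Fb$. By \eqref{taustar},
\[
\beta+\lambda\big(F(\tau_*)-\beta m(\tau_*)\big)=(\beta+\lambda)F(\tau_*),
\]
which gives the first claim. The second follows from \eqref{taustar} and $\tau\Fb(\tau)\le m(\tau)\le\tau$.
\end{proof}

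LCFS with preemption offers each packet an exponential amount of service. Lemma~\ref{pstar} suggests offering every packet the same amount instead, which a buffer makes possible.

\begin{proposition}\label{frames}
If $h$ is nonincreasing, then
\[
\frac1{\lambda p_*}\le\Delta^*\le\frac{1+7p_*^{1/3}}{\lambda p_*}.
\]
\end{proposition}
\begin{proof}
Only the upper bound is left. Fix an integer $b\ge1$ and divide time into frames, each made of $b$ slots of length $1/\lambda$. The first $b$ packets generated in a frame, or all of them if there are fewer, receive one slot each in the next frame. All other packets are dropped. A packet that gets a slot is delivered with probability $F(1/\lambda)\ge p_*$.

Call a frame good if a packet generated in it is delivered. Frames are good independently, with a common probability $Q$. Let $N$ be Poisson with mean $b$ and let $M=\min\{N,b\}$. Then $\E(M)=b-\frac12\E|N-b|\ge b-\frac12\sqrt b$. Since $x\mapsto1-(1-p_*)^x$ is concave and vanishes at $0$,
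\[
Q\ge\E\big(1-(1-p_*)^M\big)\ge\frac{\E(M)}b\big(1-(1-p_*)^b\big)\ge\Big(1-\frac1{2\sqrt b}\Big)\frac{bp_*}{1+bp_*}.
\]
Starting from any time $s$, a new frame begins within one frame length. From there the first good frame ends after $1/Q$ frames on average, and a delivery follows within one more frame. So $\E(R(s))\le(b/\lambda)(2+1/Q)$. Lemma~\ref{forward} and the inequality $(1-x/2)^{-1}\le1+x$ on $[0,1]$ give
\[
\lambda p_*\Delta^*\le2bp_*+(1+bp_*)(1+b^{-1/2})\le1+b^{-1/2}+4bp_* .
\]
For $b=\lceil p_*^{-2/3}/4\rceil$ this is at most $1+3p_*^{1/3}+4p_*\le1+7p_*^{1/3}$.
\end{proof}

\begin{proposition}\label{dfr}
If $h$ is nonincreasing, then $\Delta^*\ge(1-1/e)\DP$ for every $\lambda$. No larger constant is valid for all such service times.
\end{proposition}
\begin{proof}
The measure $\dd z=(h+\lambda)\Fb\,\dd t$ has total mass one on $[0,\tau_*]$. Moreover $\dd F=w\,\dd z$, where $w=h/(h+\lambda)$ is nonincreasing. Chebyshev's integral inequality for the nonincreasing functions $w$ and $e^{-\lambda t}$ gives
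\[
p\ge\int_0^{\tau_*}e^{-\lambda t}w\,\dd z\ge\int_0^{\tau_*}w\,\dd z\int_0^{\tau_*}e^{-\lambda t}\,\dd z
=p_*\big(1-\Fb(\tau_*)e^{-\lambda\tau_*}\big).
\]
Since $\Fb\le e^{-F}$ and $t\ge m(t)$, we have $\Fb(\tau_*)e^{-\lambda\tau_*}\le e^{-z(\tau_*)}=1/e$. The bound now follows from \eqref{DP} and Proposition~\ref{conv1}.

For sharpness take $\lambda=1$, with $h=\eta$ on $(0,1]$ and $h=\eta^2$ on $(1,\infty)$, and let $\eta\to0$. Then
\[
p=\E(F(X))\le\E(H(X))\le(1-1/e)\eta+\eta^2 .
\]
By Lemma~\ref{pstar}, $p_*=1-e^{-\eta\tau_*}$ and $\tau_*\to1$, so $p_*\sim\eta$. Proposition~\ref{frames} gives $\Delta^*/\DP\le(1+o(1))p/p_*\le1-1/e+o(1)$.
\end{proof}

\subsection{Gamma service time}

\begin{theorem}\label{thm1}
Let the service time be gamma distributed with $0<k\le1$. For all $\lambda,\theta>0$,
\begin{equation}\label{main1}
\Gamma(1+k)\,\frac{(1+\lambda\theta)^k}{\lambda}\le\Delta^*\le\frac{(1+\lambda\theta)^k}{\lambda}.
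\end{equation}
For fixed $k$ and $\theta$, we have $\Delta^*\sim\Gamma(1+k)\theta^k\lambda^{k-1}$ as $\lambda\to\infty$. Consequently $\sup_\lambda\DP/\Delta^*=1/\Gamma(1+k)$. If $k<1$, the upper bound in \eqref{main1} is strict for every $\lambda$.
\end{theorem}
\begin{proof}
Rescale time so that $\theta=1$. The upper bound is \eqref{source}.

\emph{1) Lower bound.} Since $h\ge1$, we have $\Fb(t)\ge\Fb(\tau_*)e^{\tau_*-t}$ for $t\le\tau_*$. Hence $m(\tau_*)\ge\Fb(\tau_*)(e^{\tau_*}-1)$. By \eqref{taustar}, $\lambda(e^{\tau_*}-1)\le1$, which is the same as $1-e^{-\tau_*}\le1/(1+\lambda)$. Using $t\ge1-e^{-t}$ and $k\le1$,
\[
\Gamma(1+k)\,p_*=\int_0^{\tau_*}kt^{k-1}e^{-t}\,\dd t\le\int_0^{\tau_*}k(1-e^{-t})^{k-1}e^{-t}\,\dd t=(1-e^{-\tau_*})^k\le(1+\lambda)^{-k}.
\]
Proposition~\ref{conv1} completes the proof of \eqref{main1}.

\emph{2) High update rate.} As $\lambda\to\infty$, Lemma~\ref{pstar} gives $p_*\le F(1/\lambda)\to0$ and then $\lambda\tau_*\to1$. So $p_*\sim\lambda^{-k}/\Gamma(1+k)$, and Proposition~\ref{frames} gives the stated asymptotics.

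\emph{3) Strictness.} Let $k<1$, $0<\eta<1/2$ and $X_i=t_{i+1}-t_i$. LCFS with preemption reserves $[t_i,t_{i+1})$ for packet $i$. We change this rule in one way. Whenever $X_i\le\eta$, the part of $[t_{i+1}+1,t_{i+1}+1+\eta)$ that precedes $t_{i+2}$ is reserved for packet $i$ instead of packet $i+1$. The server idles if the owner of a reservation has already been delivered.

Under both rules, the time $v_i(t)$ reserved for packet $i$ by time $t$ depends only on the arrivals up to $t$. Thus
\[
\P(R(s)>x\mid\text{arrivals})=\exp\Big(-\sum_{i:\,t_i>s}H(v_i(s+x))\Big).
\]
Call this quantity $Z_{\mathrm P}(x)$ for the old rule and $Z(x)$ for the new one. Let $Z'(x)$ be its value when we make only the transfers between two packets that are both generated after $s$.

A transfer needs $X_i\le\eta$ and $X_{i+1}>1$, so different transfers involve disjoint pairs of packets. At any time, a transfer replaces two amounts $(a,u)$ by $(a+w,u-w)$, where $a,w\le\eta$ and $u-w\ge1$. It raises $H(a)+H(u)$ by at least $w\delta$, where $\delta=h(2\eta)-h(1)\ge0$. Hence $Z'\le Z_{\mathrm P}$.

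Let $n$ be the first packet generated after $s$. The event $\{X_n\le\eta,\ X_{n+1}>3\}$ has probability $(1-e^{-\lambda\eta})e^{-3\lambda}$. On this event, for $s+x\in[t_{n+1}+2,t_{n+1}+3]$,
\[
Z_{\mathrm P}(x)-Z'(x)\ge\Fb(1)\Fb(3)(1-e^{-\eta\delta}).
\]
The only transfer that affects $Z$ but not $Z'$ is from packet $n$ to packet $n-1$. It lowers the sum by at most $\eta h(1)$, and it requires the event $B$ that an arrival occurs in $[s-\eta,s]$. So $Z\le Z'+(e^{\eta h(1)}-1)\mathbf 1_BZ_{\mathrm P}$. The event $B$ is independent of $Z_{\mathrm P}$ and has probability at most $\lambda\eta$. Integrating over $x$ and taking expectations, the new rule satisfies, for every $s$,
\[
\E(R(s))\le\DP-(1-e^{-\lambda\eta})e^{-3\lambda}\Fb(1)\Fb(3)(1-e^{-\eta\delta})+\lambda\eta\big(e^{\eta h(1)}-1\big)\DP .
\]
As $\eta\to0$ the last term is $O(\eta^2)$. The subtracted term divided by $\eta^2$ tends to infinity, because $\delta\to\infty$. Taking $\eta$ small and using Lemma~\ref{forward} gives $\Delta^*<\DP$.
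\end{proof}

\section{Minimum age versus LCFS without preemption}\label{nopreempt}
In this section $h$ is nondecreasing, so all moments of $S$ are finite. Except in the statement of Theorem~\ref{thm2}, time is scaled so that $\E(S)=1$. For $0<\tau\le\infty$ define
\[
\nu(\tau)=\frac{F(\tau)}{m(\tau)},\qquad
j(\tau)=\frac1{m(\tau)}\int_0^\tau t\Fb(t)\,\dd t=\frac{\E(\min\{S,\tau\}^2)}{2m(\tau)} .
\]
The number $\nu(\tau)$ is the average of $h$ over $(0,\tau)$ with weight $\Fb$. So $\nu$ is nondecreasing and $\nu\le\nu(\infty)=1$. Also $m(\tau)/2\le j(\tau)\le\tau/2$. We write $J=j(\infty)=\E(S^2)/2$. In the gamma case $J=(k+1)/(2k)$.

\subsection{Achievable age}
Consider LCFS without preemption, modified so that a packet is dropped if it is still undelivered after an amount $\tau$ of service. Such time-outs are studied in \cite{arafa} for a source that generates updates at will. Let $\Delta_\tau$ be the average age, so that $\Delta_\infty=\DN$. For $\tau=\infty$ an exact formula is available \cite{inoue}, but the following estimates are all we need.

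\begin{lemma}\label{timeout}
For $0<\tau\le\infty$,
\[
\Delta_\tau\le\frac1\lambda+j(\tau)+\frac{m(\tau)+\Fb(\tau)/\lambda}{F(\tau)} .
\]
Moreover, $(1+J)/(1+1/\lambda)\le\DN\le1+J+1/\lambda$.
\end{lemma}
\begin{proof}
Split $R(s)$ into three parts: the time to the next arrival, the further time $W(s)$ until a packet generated after $s$ enters service, and the time from then to a delivery. The first part has mean $1/\lambda$. Each service attempt has mean length $m(\tau)$ and succeeds with probability $F(\tau)$, and the idle time after a failure has mean at most $1/\lambda$. So the third part has mean at most $(m(\tau)+\Fb(\tau)/\lambda)/F(\tau)$.

It remains to average $W(s)$. Let attempt $n$ start at $\alpha_n$, last $B_n$, and serve the packet generated at $g_n=\alpha_n-a_n$. Put $\alpha_0=0$ and let $L(t)$ be the last arrival time up to $t$, so that $g_n=L(\alpha_n)$. A time $t$ in attempt $n$ is counted in $W(s)$ only if $g_n\le s<L(t)$, and idle times are never counted. Hence
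\[
\int_0^TW(s)\,\dd s\le\sum_{n:\,\alpha_{n-1}\le T}C_n,\qquad C_n=\int_0^{B_n}\big(L(\alpha_n+t)-g_n\big)\,\dd t .
\]
Given the history at $\alpha_n$, the integrand is independent of $B_n$ and has mean
\[
\int_0^t\lambda e^{-\lambda y}(a_n+t-y)\,\dd y=t+(a_n-1/\lambda)(1-e^{-\lambda t}).
\]
We have $a_1=0$. For $n\ge2$, $a_n$ is the time from the last arrival during attempt $n-1$ to the end of that attempt, or $0$ if there is no such arrival. Given the history at $\alpha_{n-1}$, it is stochastically smaller than $X$. So the conditional mean of $C_n$ given that history is at most $\int_0^\tau t\Fb(t)\,\dd t=m(\tau)j(\tau)$. Since $\alpha_{n+1}-\alpha_n\ge B_n$, the elementary renewal theorem bounds the mean number of terms in the sum by $T/m(\tau)+o(T)$. Lemma~\ref{forward} now gives both upper bounds.

For the lower bound let $\tau=\infty$. During attempt $n\ge2$ we have $\Delta(t)\ge B_{n-1}+t-\alpha_n$. The area under the age in that attempt is thus at least $B_{n-1}B_n+B_n^2/2$, which has mean $1+J$. The gaps $\alpha_{n+1}-\alpha_n$, $n\ge1$, are i.i.d.\ with mean at most $1+1/\lambda$. The strong law of large numbers and Fatou's lemma finish the proof.
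\end{proof}

\subsection{A second converse}
Since $\nu\le1$, we have $\psi(1)=0$, and Proposition~\ref{conv1} gives the elementary bound
\begin{equation}\label{easy}
\Delta^*\ge1+1/\lambda .
\end{equation}
This misses the term $J$ at high rates. To recover it, we let the price of service depend on the current age. For $x\ge0$ define
\[
q(x)=\sup_{0<\tau<\infty}\nu(\tau)\big(x-j(\tau)\big)^+,\qquad\phi(x)=x-q(x).
\]
The function $q$ is nonnegative, nondecreasing and $1$-Lipschitz, with $q(0)=0$ and $q(x)\ge x-J$. So $\phi$ is continuous and nondecreasing, with $0\le\phi\le J$.

\begin{proposition}\label{conv2}
If $h$ is nondecreasing and $\E(S)=1$, then $\Delta^*\ge1+\E(\phi(X+S))$, where $X$ and $S$ are independent.
\end{proposition}
\begin{proof}
Fix a policy with finite average age. We first show that
\begin{equation}\label{price}
\E(G(T))\le\E\int_0^Tq(\Delta(t))\,\dd t .
\end{equation}
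Consider the ghost run for packet $i$. For $0<u\le\hat u_i(T)$, let $t(u)$ be the first time at which $\hat u_i$ reaches $u$, and let $w(u)=(t_i-\hat G(t(u)-))^+$. Put $w(u)=0$ for larger $u$. Then $w$ is nonincreasing, and the increase of $G$ during $[0,T]$ that is due to packet $i$ equals $w(S_i)$.

Suppose that $w$ is not identically zero, and let $\tau=\sup\{u:w(u)>0\}\le T$. Each nonempty set $\{w>y\}$ is an interval from $0$ to some $u_y\le\tau$, and $F(u_y)\le\nu(\tau)m(u_y)$. Integrating over $y$, and then using $\int_0^\tau(u-j(\tau))\Fb(u)\,\dd u=0$, we get
\[
\int_0^\infty w\,\dd F\le\nu(\tau)\int_0^\tau w(u)\Fb(u)\,\dd u=\int_0^\tau\nu(\tau)\big(w(u)+u-j(\tau)\big)\Fb(u)\,\dd u .
\]
For $u<\tau$ we have $\hat\Delta(t(u)-)=t(u)-t_i+w(u)\ge u+w(u)$. Therefore
\[
\int_0^\infty w\,\dd F\le\int_0^{\hat u_i(T)}q\big(\hat\Delta(t(u)-)\big)\Fb(u)\,\dd u,
\]
and this also holds if $w=0$. Given the ghost run, the left side is the mean of $w(S_i)$ and the right side is the mean of $\int_0^Tq(\Delta(t-))\,\dd u_i(t)$. Summing over $i$ and using $\sum_i\dd u_i(t)\le\dd t$ proves \eqref{price}.

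Next fix $0<x\le t$ and let $s=t-x$. Replace by $\infty$ the service times of all packets generated after $s$, and let $\hat u_i(t)$ now refer to this run. Condition on the arrivals, the seed and the earlier service times. The true run delivers none of these packets by time $t$ exactly when $S_i>\hat u_i(t)$ for all of them. Since $H$ is convex and $H(0)=0$, this has conditional probability
\[
\prod_{t_i>s}\Fb(\hat u_i(t))\ge\Fb\Big(\sum_{t_i>s}\hat u_i(t)\Big)\ge\Fb\big((x-X)^+\big),
\]
where $X$ is the time from $s$ to the next arrival. So $\P(\Delta(t)\ge x)\ge\P(X+S>x)$, and hence $\E(\phi(\Delta(t)))\ge\E(\phi(\min\{X+S,t\}))$.

Writing $\Delta(t)=q(\Delta(t))+\phi(\Delta(t))$ and using \eqref{price}, we obtain
\[
\frac1T\,\E\int_0^T\Delta(t)\,\dd t\ge1-\frac{\E(\Delta(T))}T+\frac1T\int_0^T\E\big(\phi(\min\{X+S,t\})\big)\,\dd t .
\]
Finally, $\Delta(T)^2/2\le\int_0^T\Delta(t)\,\dd t$ and the average age is finite, so $\E(\Delta(T))=O(\sqrt T)$. Let $T\to\infty$.
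\end{proof}

\subsection{Gamma service time}
For $S$ gamma distributed with shape $k\ge1$ and mean $1$, put
\[
\varepsilon_k=J-\E(\phi(S))\in[0,J].
\]
With $I(x)=x-1-\ln x$, the Chernoff bounds are $\P(S\le x)\le e^{-kI(x)}$ for $x\le1$ and $\P(S\ge x)\le e^{-kI(x)}$ for $x\ge1$. Note that $e^{-I(1/2)}=\sqrt e/2$ and $e^{-I(2)}=2/e<\sqrt e/2$.

\begin{lemma}\label{eps}
Let $\sigma=k^{-1/2}$. For every $k\ge1$ and $x\ge0$,
\begin{equation}\label{explicit}
\phi(x)\ge\min\{(1-\sigma)x,\ 1/2\}.
\end{equation}
Moreover, $\varepsilon_k\le(\sqrt e/2)^{k+o(k)}$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Let $r=(1-m)/\Fb$ be the mean residual service time. Since $h$ is nondecreasing, $hr\le1$, and so $r'=hr-1\le0$. The gamma density satisfies $(tf)'=k(1-t)f$. Integrating this over $(t,\infty)$ gives $th=k(t+r-1)$. Hence the function $D=t(\Fb-fr)=t\Fb(1-hr)\ge0$ has derivative
\[
D'=\Fb-tf-k(1-t)fr-tf(hr-1)=\Fb-kfr^2 .
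\]
As $D(0+)=0$, it follows that $m(\tau)\ge k\int_0^\tau r^2\,\dd F\ge kF(\tau)r(\tau)^2$. From now on all functions are evaluated at $\tau$. Put $y=\nu r$. We have just shown that $\nu r^2\le1/k$, and we know that $\nu\le1$ and $F=\nu m=\nu(1-\Fb r)$. Therefore
\begin{equation}\label{y}
y\le\sigma,\qquad\nu=F+\Fb y .
\end{equation}
Since $\nu j\ge\nu m/2=F/2$,
\[
\nu(x-j)\le F\,(x-1/2)+\Fb\,\sigma x\le\max\{x-1/2,\ \sigma x\}.
\]
This proves \eqref{explicit}.

For the second claim let $k>1$. By the definition of $q$,
\begin{equation}\label{defect}
J-\phi(x)=\max\Big\{J-x,\ \sup_\tau\big[(1-\nu)(J-x)+\nu(J-j)\big]\Big\}.
\end{equation}
The number $J=\int_0^\infty r(t)\Fb(t)\,\dd t$ is the mean of the nonincreasing function $r$ under the probability density $\Fb$. So
\[
\int_\tau^\infty(t-\tau)\Fb(t)\,\dd t=\int_\tau^\infty r(t)\Fb(t)\,\dd t\le J(1-m).
\]
It follows that $J\le jm+(\tau+J)(1-m)$, that is, $m(J-j)\le\tau\Fb r$. Also $\tau=\tau F+\tau\Fb\le(\tau+1)m$. Together these give
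\[
\nu(J-j)\le(1+\tau)\Fb y .
\]
Let $c_k=J+3/(\sqrt k-1)$. By \eqref{y}, $\Fb y=(1-\nu)y/(1-y)\le(1-\nu)/(\sqrt k-1)$. So for $\tau\le2$ the bracket in \eqref{defect} is at most $(c_k-x)^+$. For $\tau>2$ we have $(1+\tau)\Fb y\le(1+\tau)e^{-kI(\tau)}\le3(2/e)^k$, because the middle expression decreases on $[2,\infty)$. Hence
\[
\varepsilon_k\le\E\big((c_k-S)^+\big)+3(2/e)^k .
\]
As $k\to\infty$ we have $c_k\to1/2$, and the first term is at most $e^{-kI(c_k)}$ once $c_k\le1$.
\end{proof}

\begin{theorem}\label{thm2}
Let the service time be gamma distributed with $k\ge1$ and $\theta>0$.
\begin{enumerate}
\item[(i)] For every $\lambda$,
\[
k\theta+\max\Big\{\frac1\lambda,\ \frac{(k+1)\theta}2-k\theta\varepsilon_k\Big\}\le\Delta^*\le\DN\le k\theta+\frac1\lambda+\frac{(k+1)\theta}2 .
\]
\item[(ii)] Consider $\varepsilon_k$, and the lower and upper limits of $(\DN-\Delta^*)/(k\theta)$ as $\lambda\to\infty$. Each of these three quantities equals $(\sqrt e/2)^{k+o(k)}$ as $k\to\infty$.
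\item[(iii)] The ratio $\sup_\lambda\DN/\Delta^*$ is at most $(3k+1)/(2k)$. It is at most $16/11$ for $k\ge4$, and at most $4/3+o(1)$ as $k\to\infty$. On the other hand, $\sup_\lambda\min\{\DP,\DN\}/\Delta^*$ tends to $2$ as $k$ decreases to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale time so that $k\theta=1$. Part (i) combines \eqref{easy}, Proposition~\ref{conv2} with $\phi(X+S)\ge\phi(S)$, and Lemma~\ref{timeout}.

\emph{Part (ii).} By (i), the upper limit is at most $\varepsilon_k$. In view of Lemma~\ref{eps}, it is enough to bound the lower limit from below. We use the waiting rule of Sun et al.\ \cite{wait}. After starting a packet at time $g$ with service time $S$, drop everything generated before $g+Y_0$, where $Y_0=\max\{S,J\}$, and serve the next arrival. The generation times of the served packets form a renewal process with gaps distributed as $Y=Y_0+X$. Here $R(s)$ is the time to the next renewal plus one service time. So $\Delta^*\le1+\E(Y^2)/(2\E(Y))$.

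By Lemma~\ref{timeout}, $\DN\to1+J$ as $\lambda\to\infty$. Since $\E((S-J)^2)=J^2$,
\[
\liminf_{\lambda\to\infty}(\DN-\Delta^*)\ge J-\frac{\E(Y_0^2)}{2\E(Y_0)}
=\frac{J^2-\E((Y_0-J)^2)}{2\E(Y_0)}=\frac{\E\big(((J-S)^+)^2\big)}{2\E(Y_0)} .
\]
We have $J\ge1/2$ and $\E(Y_0)\le2$. For $0<\eta<1/4$ the last expression is therefore at least $\frac14\eta^2\,\P(\frac12-2\eta\le S\le\frac12-\eta)$. The density of $S$ is $k^ke^{-k}\Gamma(k)^{-1}x^{-1}e^{-kI(x)}$, so by Stirling's formula this is at least $e^{-kI(1/2-2\eta)-o(k)}$. As $\eta$ is arbitrary, (ii) follows.

\emph{Part (iii).} Put $\kappa=\E(\phi(S))=J-\varepsilon_k\ge0$. By (i),
\begin{equation}\label{ratio}
\frac{\DN}{\Delta^*}\le\frac{1+1/\lambda+J}{1+\max\{1/\lambda,\kappa\}}\le1+\frac J{1+\kappa}.
\end{equation}
This is at most $1+J=(3k+1)/(2k)\le2$, and it tends to $4/3$ as $k\to\infty$. For $k\ge4$ we have $J\le5/8$, and \eqref{explicit} gives
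\[
\kappa\ge\tfrac12\E(\min\{S,1\})=\tfrac12\big(1-\tfrac12\E|S-1|\big)\ge\tfrac12\big(1-\tfrac\sigma2\big)\ge\tfrac38 .
\]
This yields the bound $16/11$.

For the last claim, fix $k>1$ and $\tau>0$, and let $\lambda\to\infty$. Then $\DP\to\infty$ and $\DN\to1+J$, while Lemma~\ref{timeout} gives $\limsup\Delta^*\le\tau/2+1/\nu(\tau)$. So the supremum is at least $(1+J)/(\tau/2+1/\nu(\tau))$. As $k$ decreases to $1$, $S$ converges in distribution to an exponential variable, so $\nu(\tau)\to1$ and this bound tends to $2/(1+\tau/2)$. Let $\tau\to0$.
\end{proof}

By Theorem~\ref{thm1}, the worst-case loss of the better LCFS scheme tends to $1$ as $k$ increases to $1$. By Theorem~\ref{thm2}, it tends to $2$ as $k$ decreases to $1$. It is thus discontinuous at the exponential distribution.

\section{Numerical results}\label{numerical}
The numbers in this section are evaluations of the formulas above, and no proof depends on them.

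For $k=0.1$, $0.25$, $0.5$ and $0.75$, the worst-case factor $1/\Gamma(1+k)$ is about $1.051$, $1.103$, $1.128$ and $1.088$. Its maximum is about $1.1292$, near $k=0.46$. At a given rate, Proposition~\ref{conv1} can be much tighter. For example, take $k=1/2$, $\theta=1$ and $\tau_*=1/4$, which corresponds to $\lambda\approx2.99$. Then $0.642\le\Delta^*<\DP\le0.669$. The error term in Proposition~\ref{frames} decays slowly, so the frame scheme is guaranteed to beat $\DP$ only at very high rates.

For $k\ge1$ and $\E(S)=1$, the table below uses only the closed form \eqref{explicit}, that is, $\kappa\ge\E(\min\{(1-k^{-1/2})S,1/2\})$.

\begin{center}
\begin{tabular}{lcccc}
\hline
$k$ & 2 & 3 & 4 & 9\\
\hline
Lower bound on $\Delta^*$, valid for all $\lambda$ & 1.266 & 1.356 & 1.402 & 1.477\\
Limit of $\DN$ as $\lambda\to\infty$ & 1.750 & 1.667 & 1.625 & 1.556\\
Bound \eqref{ratio} on $\DN/\Delta^*$, valid for all $\lambda$ & 1.60 & 1.50 & 1.45 & 1.38\\
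\hline
\end{tabular}
\end{center}

For $k=9$, the gap to the optimum in the high-rate limit is below $0.08$ mean service times, where the guarantee of \cite{bedewy} is one mean service time.

\section{Conclusion}
For Poisson updates and gamma service times, we compared the two LCFS schemes with the best causal policy. For $k\le1$, the formula $(1+\lambda\theta)^k/\lambda$ gives the minimum age up to the sharp factor $\Gamma(1+k)$. For $k\ge1$, LCFS without preemption is within $(k+1)\theta/2$ of the minimum, and its high-rate gap decays in $k$ with base exactly $\sqrt e/2$. We have not determined $\Delta^*$ exactly at finite rates for $k\ne1$, and we do not claim that the ratios in Theorem~\ref{thm2}(iii) are sharp for fixed $k>1$. The corresponding questions for the average peak age are not treated here.

\end{document}
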